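# Even Depth Restores the Magic: Exact Matrix Completion with Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerekes, Mészáros and Huszár (2021) showed that natural gradient flow in deep matrix factorization never changes an unobserved entry, provided the Jacobian keeps full rank. Does this failure carry over to natural gradient descent with small steps? We study symmetric completion problems, using exact, undamped natural gradients and a trust region, and find that the answer depends on the parity of the depth. With two layers, descent recovers a $\mu$-incoherent positive semidefinite $D\times D$ matrix of rank $R$ from its diagonal and $O(\mu RD\log^2D)$ random entries. It converges from every invertible symmetric initialization, for arbitrarily small learning rates, at a linear rate independent of the condition number. For the layerwise algorithm of Kerekes et al., we prove that the failure does extend to every odd depth, even through singularities. At every even depth, the same algorithm recovers almost every positive semidefinite matrix of rank $R$ from $3RD$ suitably placed entries.

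## 1 Introduction

Euclidean gradient descent (EGD) on a product of matrices can fill in the missing entries of a low-rank matrix without a regularizer (Gunasekar et al., 2017; Arora et al., 2019). Kerekes et al. (2021) used natural gradients to test whether the parametrization is responsible. They proved that natural gradient flow (NGF) leaves all missing entries at their initial values, at any depth, while the Jacobian has full rank. Their experiments with natural gradient descent (NGD) agreed. This suggests a stronger claim:

> *With small enough steps, exact NGD cannot complete a matrix, whatever the depth.*

There is a gap between the theorem and this claim. The flow follows a straight line, and that line may contain singular matrices. Near them the natural gradient is unbounded, so the terms that distinguish descent from flow need not be negligible. We show that they can do all of the learning:

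> *At even depth, the discretization error of NGD can add up to exactly the missing entries. At odd depth, it vanishes with the learning rate.*

Our results are as follows.

- With two layers, undamped NGD converges globally to a positive semidefinite (PSD) completion (Theorem 1). It recovers low-rank matrices at a linear rate from a near-optimal number of random entries (Theorem 2).
- At every odd depth, the negative result of Kerekes et al. extends to their discrete algorithm, with no rank assumption between the endpoints of the path (Theorem 3).
- It extends to no even depth. We give problems on which that algorithm recovers the target if and only if the depth is even (Theorem 4).

The Jacobian has full rank at every iterate in all of these results. So the hypothesis that suffices for the flow does not suffice for descent, however small the learning rate.

## 2 Background

### 2.1 Matrix completion with a product of matrices

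We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The target $\beta^*\in\mathbb R^{D\times D}$ is PSD. The set $\Omega$ of observed positions is symmetric and contains the diagonal, as is natural for correlation and kernel matrices. The projection $P_\Omega$ sets all other entries to zero. A *PSD completion* is a matrix $X\succeq0$ with $P_\Omega X=P_\Omega\beta^*$.

The model is $\beta=W_1\cdots W_L$, with unconstrained $D\times D$ factors. The loss and its gradient in $\beta$ are
$$\mathcal L=\tfrac12\|P_\Omega(\beta-\beta^*)\|^2,\qquad G=P_\Omega(\beta-\beta^*).$$
Starting from $\beta_0$, the *trivial solution* is $\bar\beta=\beta_0-G_0$. It has the correct observed entries and the initial unobserved ones.

### 2.2 Exact natural gradients

As in Kerekes et al., the Fisher information in $\beta$ is the identity. In the factors it is $F=J^\top J$, where $J$ is the Jacobian of the product. If $\beta$ is invertible, then $J$ is surjective, and the natural gradients are the tuples $N=(N_1,\dots,N_L)$ with $JN=G$. The flow is then $\dot\beta=-G$, which follows the segment from $\beta_0$ to $\bar\beta$.

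Kerekes et al. consider two choices of $N$.

- The **Moore–Penrose** direction is $N=F^+\nabla\mathcal L=J^+G$.
- The **layerwise** direction, adapted from Bernacchia et al. (2018), is $N_l=\frac1LA_l^{-1}GB_l^{-1}$, where $A_l=W_1\cdots W_{l-1}$ and $B_l=W_{l+1}\cdots W_L$. This solves the Kronecker system in their Appendix B.4. (The closed form printed there arranges the factors differently.)

NGD replaces every $W_l$ by $W_l-\eta_kN_l$ at iteration $k$. We write $\beta_k(h)$ for the product after a step of size $h$, so that $\beta_{k+1}=\beta_k(\eta_k)$.

### 2.3 Step sizes

Near a singular matrix, a small learning rate does not guarantee a small change of the model. We therefore use a trust region on the KL divergence, as in Schulman et al. (2015). Here the divergence is $\frac12\|\beta_{k+1}-\beta_k\|^2$. For a learning rate $\eta>0$, define the radius
$$\varepsilon_k=\frac{\eta}{\sqrt D}\min_{j\le k}\|G_j\|.$$
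From now on, *NGD with learning rate $\eta$* means any run whose steps $\eta_k\in(0,\eta]$ satisfy:

- **(S1)** $\beta_{k+1}$ is invertible.
- **(S2)** $\|\beta_{k+1}-\beta_k\|\le\varepsilon_k$.
- **(S3)** Either $\eta_k\ge\eta/2$, or $\|\beta_k(h)-\beta_k\|\ge\varepsilon_k$ for some $h\in[0,2\eta_k]$.

Halving the step from $\eta$ until (S2) holds satisfies these conditions, unless it lands exactly on a singular matrix.

A valid step always exists. If $G_k=0$, the iterates stay fixed. Otherwise, let $\bar h$ be the smaller of $\eta$ and the first $h$ with $\|\beta_k(h)-\beta_k\|=\varepsilon_k$. Since $\det\beta_k(h)$ is a nonzero polynomial, all but finitely many points of $[\bar h/2,\bar h]$ are valid.

The rule never alters the direction, and it measures steps only in hypothesis space.

## 3 Matrix Completion with Two Layers

We first consider the symmetric initialization $W_2=W_1^\top$. It includes multiples of the identity, and its scale is arbitrary.

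**Theorem 1.** *Let $L=2$ and $0<\eta\le1/4$. Run Moore–Penrose NGD from any invertible $W_1=W_2^\top$. Then $\beta_k$ converges to a PSD completion, and*
$$\min_{j\le k}\|G_j\|^2\le\frac{8D\,\|\beta_0-\beta^*\|^2}{\eta^2(k+1)}.$$
*Suppose in addition that*
$$\|X-\beta^*\|\le\kappa\|P_\Omega(X-\beta^*)\|\quad\text{for all }X\succeq0.\tag{1}$$
*Then*
$$\|\beta_k-\beta^*\|^2\le4\exp\Big(-\frac{\eta^2k}{8D\kappa^2}\Big)\|\beta_0-\beta^*\|^2.$$

*Proof sketch.* One step has the form $\beta_{k+1}=\beta_k-\eta_kG_k+K_k$. The remainder $K_k$ can be much larger than $\eta_kG_k$. However, it is PSD and nearly orthogonal to $\beta_k$, so it acts like a normal force at the boundary of the PSD cone. Such a force does not push away from any PSD completion. Every remainder also increases the trace, and only the gradient term can remove that increase. This stops the steps from shrinking too quickly. Appendix B.1 combines the two facts in one potential function.

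Let $\Pi$ be the orthogonal projector onto the range of $\beta^*$. We call a rank-$R$ target *$\mu$-incoherent* if $\max_i\Pi_{ii}\le\mu R/D$.

**Theorem 2.** *There are universal constants $c_0,c_1,c_2>0$ with the following property. Let $D\ge2$, and let $\beta^*$ be $\mu$-incoherent of rank $R\ge1$. Sample each position independently with probability*
$$p\ge c_0\,\mu R\log^2(2D)/D.$$
*Let $\Omega$ consist of these positions, their transposes and the diagonal. With probability at least $1-c_1D^{-c_2}$, every run in Theorem 1 satisfies*
$$\|\beta_k-\beta^*\|^2\le4\exp\Big(-\frac{\eta^2pk}{4608D^2}\Big)\|\beta_0-\beta^*\|^2\qquad\text{for all }k.$$

*Proof sketch.* The dual certificate of Chen (2015) gives (1) with $\kappa=24\sqrt{D/p}$. See Appendix B.2.

*Remark.* The algorithm is not given the rank. A rank-$R$ PSD matrix has order $RD$ degrees of freedom, so for bounded $\mu$ the sample size is optimal up to logarithmic factors. At every iterate, the derivative of $\beta_k(h)$ at $h=0$ is $-G_k$, which vanishes on all unobserved entries. Those entries are learned entirely through the remainders.

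## 4 The Parity of Depth

We now turn to the layerwise algorithm. Its effect on the product has a closed form (Lemma 1):
$$\beta_k(h)=\Big(I-\frac hLG_k\beta_k^{-1}\Big)^L\beta_k.\tag{2}$$
In particular, it does not matter how $\beta_0$ is factorized. In one dimension, an odd power lets $\beta$ change sign and an even power does not. The next two theorems show that this difference decides generalization.

**Theorem 3.** *Let $L$ be odd, let $\beta_0\succ0$, and suppose that $\bar\beta$ is invertible. There are $\eta_*,C>0$, depending on $L,\Omega,\beta^*,\beta_0$, such that layerwise NGD with $\eta\le\eta_*$ converges, $G_k\to0$, and*
$$\sup_k\|(I-P_\Omega)(\beta_k-\beta_0)\|\le C\sqrt\eta.$$
*In particular, its limit is within $C\sqrt\eta$ of the trivial solution.*

*Proof sketch.* A suitable combination $\beta_k+t_kG_k$ stays positive definite, so we can diagonalize $\beta_k$ and $G_k$ simultaneously by congruence. Large remainders come only from eigenvalues near zero. These eigenvalues always move downwards, so their remainders add up to a constant times the width of the zone that they cross. See Appendix B.3.

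*Remark.* The segment from $\beta_0$ to $\bar\beta$ may meet singular matrices of any corank.

For even depth we use the following family. Let $D=nR$ with $n\ge4$. Let $\beta^*=YY^\top$, where $Y\in\mathbb R^{D\times R}$ consists of invertible $R\times R$ blocks $Y_1,\dots,Y_n$. Almost every $Y$ has this property. In the *cyclic problem*, we observe the blocks $(i,j)$ of $\beta^*$ with $i-j\in\{-1,0,1\}$ modulo $n$. These contain $3RD$ entries. We start from
$$\beta_0=\alpha\operatorname{diag}(Y_1Y_1^\top,\dots,Y_nY_n^\top),\qquad\alpha>0.$$
This initialization uses only observed data and is zero at every unobserved position.

**Theorem 4.** *Let $L$ be even. For every cyclic problem there are $\eta_*,C>0$ such that layerwise NGD with $\eta\le\eta_*$ satisfies*
$$\|\beta_k-\beta^*\|\le Ce^{-\eta^2k/C}\qquad\text{for all }k.$$

*Proof sketch.* A block-diagonal congruence followed by a Fourier transform diagonalizes all iterates at once. In these coordinates the remainders are nonnegative, and the potential from Theorem 1 applies. See Appendix B.4.

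**Conclusion.** *Take a cyclic problem with $3\nmid n$, fix $L$, and let $\eta$ be small enough. Layerwise NGD drives the training loss to zero, and it recovers $\beta^*$ if and only if $L$ is even.*

*If the $Y_i$ are orthogonal and every factor starts at $\alpha^{1/L}I$, the same holds for Moore–Penrose NGD. In that case*
$$\lim_{\eta\to0}\lim_{k\to\infty}\frac{\|\beta_k-\beta^*\|^2}{\|\beta^*\|^2}=\begin{cases}0,&L\text{ even},\\1-3/n,&L\text{ odd}.\end{cases}$$

The proof is in Appendix B.5.

## 5 Summary and Discussion

We asked how far the failure of NGF in matrix completion extends to descent. For symmetric problems, it extends to the layerwise algorithm at every odd depth and at no even depth. With two layers, Moore–Penrose NGD is a globally convergent completion method with near-optimal sample size. Replacing EGD by exact NGD with small steps therefore does not always remove the influence of the architecture on generalization.

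### 5.1 Other related work

**Natural gradients in deep linear networks:** Bernacchia et al. (2018) proved exponential decay of the loss under the flow. Huh (2020) observed that curvature correction can destabilize the parameter dynamics, especially in block-diagonal form. Sabanayagam and Lucey (2026) derive mode dynamics for K-FAC flow under balance and alignment assumptions. Song et al. (2018) treat the loss of invariance under discretization as an error to be reduced. In Theorems 2 and 4, that error is the only source of generalization.

**Gauss–Newton methods for low-rank recovery:** The Moore–Penrose direction is the one used by Davis and Jiang (2022), whose local analysis needs a Jacobian of constant rank near the solution. Díaz et al. (2025) report that this undamped method diverges under even mild overparametrization, and they obtain local linear convergence by adding damping. Zilber and Nadler (2022) and Cai et al. (2026) analyse Gauss–Newton methods that are given the rank. Theorem 1 is global, undamped and fully overparametrized, although it covers a narrower class of problems.

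**Recovery without regularization:** Ma and Fattahi (2024) analyse overparametrized EGD for symmetric completion, using a small initialization. Our route is different. The idea that positivity alone can identify a low-rank matrix is known (Demanet and Hand, 2014; Geyer et al., 2020), and our derivation of (1) follows the stability argument of Candès and Plan (2010). Our contribution is the analysis of the dynamics. We show that exact NGD reaches the PSD solution through a region where its direction is unbounded, and that at odd depth it leaves the cone instead.

### 5.2 Q&A

*Q: Does this contradict Kerekes et al.?* No. Their statement concerns the flow. Their completion experiments start from independent random factors, which our theorems do not cover. Their Figure 3 shows an NGD step moving only one entry, but it uses a single observation. Then $G$ has rank one, so $G\beta^{-1}G$ is a multiple of $G$, and (2) moves only the observed entry at every depth and step size.

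*Q: Is the trust region responsible for the bias?* We use it to prove convergence, but positivity holds without it. For even $L$, equation (2) reads $\beta_k(h)=Q\beta_kQ^\top$ with $Q=(I-\frac hLG_k\beta_k^{-1})^{L/2}$. So a layerwise run from $\beta_0\succ0$ stays PSD for any step sizes, as long as it is defined. Under the sampling of Theorem 2, it satisfies $\|\beta_k-\beta^*\|\le24\sqrt{D/p}\,\|G_k\|$ throughout. We do not claim that constant steps make $G_k$ tend to zero.

*Q: What remains open?* At even depth, we prove convergence of the layerwise algorithm only for the cyclic pattern. For random patterns, we prove recovery only with two layers and the Moore–Penrose direction. Nonsymmetric targets and initializations are not covered.

## A Useful Lemmas

**Lemma 1.** *A layerwise step satisfies (2). If $\beta=Z\operatorname{diag}(b)Z^\top$ and $G=Z\operatorname{diag}(\gamma)Z^\top$ with $Z$ invertible, the step replaces each $b_j$ by $b_j\big(1-h\gamma_j/(Lb_j)\big)^L$.*

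*Proof.* We have $W_l-hN_l=A_l^{-1}(\beta-\frac hLG)B_l^{-1}$. Multiply these matrices, using $A_1=B_L=I$ and $B_l^{-1}A_{l+1}^{-1}=\beta^{-1}$. This gives (2). For the second claim, substitute $G\beta^{-1}=Z\operatorname{diag}(\gamma_j/b_j)Z^{-1}$. ∎

The next lemma describes this scalar update.

**Lemma 2.** *For real $b\ne0$ and $\gamma$, and $h\ge0$, put*
$$d(h)=b\Big(1-\frac{h\gamma}{Lb}\Big)^L-b,\qquad\rho(h)=d(h)+h\gamma.$$
*There is a constant $C$, depending only on $L$, such that for $0\le h'\le2h$:*

*(a) $|b\rho(h)|\le C\big(h^2\gamma^2+d(h)^2\big)$.*

*(b) If $L$ is even, then $0\le\rho(h')\le C\rho(h)$.*

*(c) If $L$ is odd, then $\gamma d(h)\le0$, $\ h|\gamma|\le C|d(h)|$ and $|d(h')|\le C|d(h)|$.*

*Proof.* Put $x=-h\gamma/(Lb)$, $u(x)=(1+x)^L-1$ and $\phi(x)=u(x)-Lx$. Then $d=bu(x)$ and $\rho=b\phi(x)$.

The ratio $|\phi(x)|/(L^2x^2+u(x)^2)$ is continuous for $x\neq0$, and bounded near $0$ and at infinity. This gives (a).

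For even $L$, strict convexity gives $\phi(x)>0$ for $x\ne0$. Comparing at $0$ and at infinity shows that $\phi(x)$ lies between two positive multiples of $x^2+x^L$. This gives (b).

For odd $L$, the function $u$ is strictly increasing. In the same way, $u(x)/x$ lies between two positive multiples of $1+x^{L-1}$. This gives (c). ∎

The last lemma contains the potential argument.

**Lemma 3.** *Let $a,\theta>0$. Let $e_k,g_k,q_k,\eta_k\ge0$ and $\tau_k\in\mathbb R$, and put $m_k=\min_{j\le k}g_j$. Suppose that for every $k$:*

*(i) $e_{k+1}^2\le e_k^2-\eta_kg_k^2+am_kq_k$;*

*(ii) $\tau_{k+1}=(1-\eta_k)\tau_k+q_k$ and $4a|\tau_k|\le g_k\le e_k$;*

*(iii) $\frac12\eta_kg_k^2+am_kq_k\ge\theta m_k^2$.*

*Then $e_k\le2e_j$ for $j\le k$, and $m_k^2\le2e_0^2/(\theta(k+1))$. If also $e_k\le\kappa g_k$ for all $k$, then $e_k^2\le4e_0^2\exp(-\theta k/(2\kappa^2))$.*

*Proof.* Define
$$\Phi_k=e_k^2-2am_k\tau_k+\tfrac14m_k^2.$$
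By (ii), $\frac12e_k^2\le\Phi_k\le2e_k^2$. We split the increment as
$$\begin{aligned}\Phi_{k+1}-\Phi_k={}&\big[e_{k+1}^2-e_k^2-2am_k(\tau_{k+1}-\tau_k)\big]\\&+\big[2a(m_k-m_{k+1})\tau_{k+1}-\tfrac14(m_k^2-m_{k+1}^2)\big].\end{aligned}$$
The second bracket vanishes if $m_{k+1}=m_k$. Otherwise $m_{k+1}=g_{k+1}$, so $2a\tau_{k+1}\le\frac12m_{k+1}\le\frac14(m_k+m_{k+1})$, and the bracket is nonpositive. By (i)–(iii), the first bracket is at most
$$-\eta_kg_k^2-am_kq_k+2am_k\eta_k\tau_k\le-\tfrac12\eta_kg_k^2-am_kq_k\le-\theta m_k^2.$$
Thus $\Phi_{k+1}\le\Phi_k-\theta m_k^2$, which gives the first two claims.

For the third, choose $j\le k$ with $m_k=g_j$. Then $m_k^2\ge e_j^2/\kappa^2\ge\Phi_j/(2\kappa^2)\ge\Phi_k/(2\kappa^2)$. Hence $\Phi_{k+1}\le(1-\theta/(2\kappa^2))\Phi_k$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

**The update.** Suppose that $(W_1,W_2)=(U,U^\top)$ with $U$ invertible. For any matrix $S$,
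$$J^\top S=(SU,U^\top S),\qquad JJ^\top S=S\beta+\beta S.$$
So $J^+G=(SU,U^\top S)$, where $S$ is the unique solution of $S\beta+\beta S=G$. Since $G$ is symmetric, so is $S$. The relation $W_2=W_1^\top$ is therefore preserved, and (S1) gives $\beta_k\succ0$ for all $k$. Moreover,
$$\beta_k(h)=(I-hS_k)\beta_k(I-hS_k)=\beta_k-hG_k+h^2S_k\beta_kS_k.\tag{3}$$

Put $K_k=\eta_k^2S_k\beta_kS_k\succeq0$, $q_k=\operatorname{tr}K_k\ge\|K_k\|$ and $g_k=\|G_k\|$. In an orthonormal eigenbasis of $\beta_k$, with eigenvalues $\lambda_i$,
$$\langle\beta_k,K_k\rangle=\eta_k^2\sum_{i,j}\frac{\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2}(G_k)_{ij}^2\le\tfrac14\eta_k^2g_k^2.\tag{4}$$
This bound holds however close $\beta_k$ is to being singular.

**The hypotheses of Lemma 3.** Fix any PSD completion $X$. Set $e_k=\|\beta_k-X\|$, $\tau_k=\operatorname{tr}(\beta_k-X)$ and $a=\eta/\sqrt D$, so that $\varepsilon_k=am_k$.

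By (S2) and (3), $\|\beta_{k+1}-\beta_k\|^2\le am_k(\eta_kg_k+q_k)$. Also $\langle\beta_k-X,G_k\rangle=g_k^2$ and $\langle X,K_k\rangle\ge0$. Together with (4), this gives
$$e_{k+1}^2\le e_k^2-2\eta_kg_k^2+\tfrac12\eta_k^2g_k^2+am_k(\eta_kg_k+q_k).$$
Since $m_k\le g_k$ and $\eta/2+a\le1$, condition (i) follows.

The diagonal is observed, so $\tau_k=\operatorname{tr}G_k$ and $4a|\tau_k|\le4\eta g_k\le g_k\le e_k$. Taking traces in (3) gives the rest of (ii).

We check (iii) with $\theta=a^2/4$. If $\eta_k\ge\eta/2$, its left side is at least $\eta m_k^2/4\ge\theta m_k^2$. Otherwise (S3) and (3) give $am_k\le2\eta_kg_k+4q_k$, and so
$$\tfrac12\eta_kg_k^2+am_kq_k\ge am_k\big(\tfrac12\eta_kg_k+q_k\big)\ge\tfrac14a^2m_k^2.$$

**Convergence.** Lemma 3 with $X=\beta^*$ gives both stated bounds. It also shows that the iterates are bounded and that $G_k\to0$ along a subsequence. Some cluster point $X$ is therefore a PSD completion. For this $X$, the inequality $e_k\le2e_j$ for $k\ge j$ shows that the whole sequence converges to $X$. ∎

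### B.2 Proof of Theorem 2

Let $\Omega_0$ be the sampled set. Define $P_{T^\perp}X=(I-\Pi)X(I-\Pi)$ and $P_TX=X-P_{T^\perp}X$. We use the following two facts, established in the proof of Theorem 1 of Chen (2015, Section 5). For $c_0\geq1$ large enough, with probability at least $1-c_1D^{-c_2}$:

1. $\|p^{-1}P_TP_{\Omega_0}P_T-P_T\|_{\rm op}\le1/2$.
2. There is a matrix $\Lambda$ supported on $\Omega_0$ with $\|P_T\Lambda-\Pi\|\le1/(4D)$ and $\|P_{T^\perp}\Lambda\|_{\rm op}\le1/2$.

Let $X\succeq0$ and $E=X-\beta^*$. Put $g=\|P_\Omega E\|$, $x=\|P_TE\|$ and $y=\operatorname{tr}P_{T^\perp}E$. Since $P_{T^\perp}E=P_{T^\perp}X\succeq0$, the number $y$ is the nuclear norm of $P_{T^\perp}E$. The first fact gives
$$x\le\sqrt{2/p}\,\|P_{\Omega_0}P_TE\|\le\sqrt{2/p}\,(g+y).$$
Since $p\ge1/D$ and $D\ge2$, it follows that $x/(4D)\le(g+y)/4$.

The matrix $I-\Lambda$ is supported on $\Omega$, and
$$\|I-\Lambda\|\le\|I-\Pi\|+\|P_{T^\perp}\Lambda\|+\tfrac1{4D}\le2\sqrt D.$$
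Using $\operatorname{tr}E=\langle\Pi,E\rangle+y$ and the second fact, we obtain
$$2\sqrt D\,g\ge\langle I-\Lambda,E\rangle\ge\frac y2-\frac x{4D}\ge\frac{y-g}4.$$
Thus $y\le9\sqrt D\,g$, and $\|E\|\le x+y\le24\sqrt{D/p}\,g$. This is (1), and Theorem 1 applies. ∎

### B.3 Proof of Theorem 3

We may assume $G_0\ne0$. Constants $C$ depend only on $L,\Omega,\beta^*,\beta_0$, and $\eta\le1/2$ is small in terms of these. Define
$$K_k=\beta_{k+1}-\beta_k+\eta_kG_k,\qquad V_k=\sum_{i<k}\|K_i\|,\qquad s_k=\prod_{i<k}(1-\eta_i).$$
We have $\beta_{k+1}-\bar\beta=(I-\eta_kP_\Omega)(\beta_k-\bar\beta)+K_k$. It follows that
$$\|\beta_k-\bar\beta-s_kG_0\|\le V_k,\qquad\|G_k-s_kG_0\|\le V_k.\tag{5}$$
In particular, the unobserved entries move by at most $V_k$. We will show that $V_k\le C\zeta$, where $\zeta=\sqrt\eta$.

Choose $\sigma>0$ so that every matrix in the closed ball of radius $\sigma$ around $\bar\beta$ is invertible. Put $\bar s=\min\{1/2,\ \sigma/(3\|G_0\|)\}$.

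**Step 1: simultaneous diagonalization.** Let $t_k=1/s_k-1$ and $H_k=\beta_k+t_kG_k$. From $G_{k+1}=(1-\eta_k)G_k+P_\Omega K_k$ we get
$$H_0=\beta_0,\qquad H_{k+1}-H_k=K_k+t_{k+1}P_\Omega K_k.\tag{6}$$
Fix $v>0$ with $2v(1+2/\bar s)\le\lambda_{\min}(\beta_0)/2$. Suppose that $s_k\ge\bar s$ and $V_k\le v$ for all $k<\ell$.

By (S2) and (5), $\|K_k\|\le C\eta$ for $k<\ell$. Hence $V_\ell\le2v$. Also $s_\ell\ge\bar s/2$. Equation (6) now gives $\frac12\beta_0\preceq H_k\preceq2\beta_0$ for $k\le\ell$.

Fix $k<\ell$, and choose $Z$ with $H_k=ZZ^\top$ and $G_k=Z\operatorname{diag}(\gamma)Z^\top$. Both $\|Z\|$ and $\|Z^{-1}\|$ are at most $C$. Then $\beta_k=Z\operatorname{diag}(b)Z^\top$ with $b_j=1-t_k\gamma_j$. By Lemma 1,
$$\beta_{k+1}=Z\operatorname{diag}(b+d)Z^\top,\qquad K_k=Z\operatorname{diag}(\rho)Z^\top,$$
where $d_j,\rho_j$ are the quantities of Lemma 2 at $h=\eta_k$. By (S2), $\|d\|\le C\eta\le\zeta/2$. If $b_j<1$, then $\gamma_j>0$, so $d_j\le0$ by Lemma 2(c).

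**Step 2: summing the remainders.** Let $\psi(x)=\max\{-\zeta,\min\{\zeta,x\}\}$. Let $\Psi_k$ be the sum of $\psi$ over the eigenvalues of $H_k^{-1}\beta_k$, which are the $b_j$. Then $|\Psi_k|\le D\zeta$.

We have $\psi(b_j+d_j)\le\psi(b_j)$ for every $j$. Indeed, either $d_j\le0$, or $b_j\ge1$ and both values equal $\zeta$. If $|b_j|\le\zeta/2$, the decrease is exactly $|d_j|$.

The numbers $b_j+d_j$ are the eigenvalues of $H_k^{-1}\beta_{k+1}$. By (6),
$$(1-C\|K_k\|)H_k\preceq H_{k+1}\preceq(1+C\|K_k\|)H_k.$$
By the min–max principle, replacing $H_k$ by $H_{k+1}$ multiplies each ordered eigenvalue by a factor $1+O(\|K_k\|)$. For $\omega\in[1/2,2]$ we have $|\psi(\omega x)-\psi(x)|\le2\zeta|\omega-1|$. Therefore
$$\sum_{|b_j|\le\zeta/2}|d_j|\le\Psi_k-\Psi_{k+1}+C\zeta\|K_k\|.\tag{7}$$

Parts (a) and (c) of Lemma 2 give $|\rho_j|\le C|d_j|$ and $|\rho_j|\le Cd_j^2/|b_j|$. We use the first bound when $|b_j|\le\zeta/2$, and the second otherwise. The indices of the second kind contribute at most
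$$C\|d\|^2/\zeta\le C\zeta\|d\|\le C\zeta(\eta_k+\|K_k\|).$$
Combining this with (7), we get
$$\|K_k\|\le C_1(\Psi_k-\Psi_{k+1})+C\zeta(\eta_k+\|K_k\|),$$
with $C_1$ independent of $k$. Sum over $k<\ell$, using $\sum_{k<\ell}\eta_k\le\log(2/\bar s)$. This gives $V_\ell\le C\zeta+C\zeta V_\ell$, and hence $V_\ell\le C\zeta\le v$ for small $\eta$.

By induction, $V_k\le C\zeta$ up to and including the first index $k_1$ with $s_{k_1}<\bar s$. If there is no such index, the bound holds for all $k$.

**Step 3: the index $k_1$ exists.** Suppose not. Then $\sum\eta_k<\infty$ and $\sum\|K_k\|<\infty$, so $\beta_{k+1}-\beta_k\to0$. By (5), $\|G_k\|\ge\bar s\|G_0\|/2$, so $\inf_k\varepsilon_k>0$. Eventually $\eta_k<\eta/2$. Then (S3) and Lemma 2(c) give $\|\beta_{k+1}-\beta_k\|\ge\varepsilon_k/C$, a contradiction.

**Step 4: convergence.** In the ball $\|\beta_k-\bar\beta\|\le\sigma$, expanding (2) gives
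$$\|\beta_k(h)-\beta_k+hG_k\|\le Ch^2\|G_k\|\qquad(0\le h\le1).\tag{8}$$
By (5), $\beta_{k_1}$ lies in this ball. While the iterates remain there, we have $\|K_k\|\le C\eta\,\eta_k\|G_k\|$ and $\|G_{k+1}\|\le(1-\eta_k/2)\|G_k\|$. Summing over these indices gives
$$\sum\eta_k\|G_k\|\le2\sigma,\qquad\sum\|K_k\|\le C\eta.$$
By (5), the next iterate is within $\sigma/3+C\zeta\le\sigma$ of $\bar\beta$. So the iterates never leave the ball, $\sup_kV_k\le C\zeta$, and $\beta_k$ converges.

Finally, suppose $\lim G_k\ne0$. Then $\inf_k\varepsilon_k>0$ and $\eta_k\to0$, so (8) contradicts (S3). Hence $G_k\to0$. ∎

### B.4 Proof of Theorem 4

**Diagonalization.** Let $\Delta=\operatorname{diag}(Y_1,\dots,Y_n)$. Then
$$\beta^*=\Delta(\mathbf 1\mathbf 1^\top\otimes I_R)\Delta^\top,\qquad\beta_0=\alpha\Delta\Delta^\top,$$
and $P_\Omega$ commutes with the map $X\mapsto\Delta X\Delta^\top$.

A real orthogonal Fourier matrix $Q$ diagonalizes all symmetric $n\times n$ circulants. Their eigenvalue vectors are the $b\in\mathbb R^{\mathbb Z_n}$ with $b_j=b_{-j}$. For such $b$, write
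$$\iota(b)=\Delta\big(Q\operatorname{diag}(b)Q^\top\otimes I_R\big)\Delta^\top.$$
Keeping the three central cyclic diagonals is an orthogonal projection on symmetric circulants. Hence $P_\Omega\iota(b)=\iota(Pb)$, where $P$ is the orthogonal projection onto the span of $\mathbf 1$ and $(\cos(2\pi j/n))_j$.

We have $\beta_0=\iota(\alpha\mathbf 1)$ and $\beta^*=\iota(b^*)$, with $b^*=(n,0,\dots,0)$. By Lemma 1 and induction,
$$\beta_k=\iota(b^k),\qquad G_k=\iota(\gamma^k),\qquad\gamma^k=P(b^k-b^*).$$
Since $L$ is even, $b^k>0$ coordinatewise. By Lemma 2(b), the increment is $d^k=-\eta_k\gamma^k+\rho^k$ with $\rho^k\ge0$.

**The hypotheses of Lemma 3.** Constants may depend on $L$ and on the problem. The norms $\|\iota(b)\|$ and $\|b\|$ are equivalent. We can therefore choose $c>0$ so that $g_k=c\|G_k\|$ satisfies $g_k\le\|\gamma^k\|\le Cg_k$. Put
$$e_k=\|b^k-b^*\|,\qquad\tau_k=\langle\mathbf 1,b^k-b^*\rangle=\langle\mathbf 1,\gamma^k\rangle,\qquad q_k=\langle\mathbf 1,\rho^k\rangle.$$
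By (S2), $\|d^k\|\le C\eta m_k$. Also $\|d^k\|\le\eta_k\|\gamma^k\|+q_k$. Using $\langle b^*,\rho^k\rangle\ge0$ and then Lemma 2(a),
$$\begin{aligned}e_{k+1}^2&\le e_k^2-2\eta_k\|\gamma^k\|^2+2\langle b^k,\rho^k\rangle+\|d^k\|^2\\&\le e_k^2-2\eta_k\|\gamma^k\|^2+C\big(\eta_k^2\|\gamma^k\|^2+\|d^k\|^2\big)\\&\le e_k^2-(2-C\eta)\eta_k\|\gamma^k\|^2+C_2\eta\,m_kq_k.\end{aligned}$$
Take $a=C_2\eta$. For small $\eta$, we have $a\le1$ and condition (i) holds. Condition (ii) also holds, because $|\tau_k|\le Cg_k$.

By (S3) and Lemma 2(b), either $\eta_k\ge\eta/2$ or $\eta m_k\le C(\eta_kg_k+q_k)$. As in Appendix B.1, this gives (iii) with $\theta=\eta^2/C$.

**The error bound.** The vector $u_j=1-\cos(2\pi j/n)$ lies in the range of $P$. It vanishes at $j=0$ and is positive elsewhere. Thus
$$\sum_{j\ne0}u_jb^k_j=\langle u,b^k-b^*\rangle=\langle u,\gamma^k\rangle,$$
and positivity gives $\sum_{j\ne0}b_j^k\le Cg_k$. The remaining coordinate satisfies $|b_0^k-n|\le|\tau_k|+\sum_{j\ne0}b_j^k\le Cg_k$. So $e_k\le Cg_k$, and Lemma 3 completes the proof. ∎

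### B.5 Proof of the Conclusion

In a cyclic problem, $\bar\beta=P_\Omega\beta^*=\iota(Pb^*)$, and $(Pb^*)_j=1+2\cos(2\pi j/n)$. These numbers are nonzero when $3\nmid n$. So Theorem 3 applies at odd depth, and Theorem 4 applies at even depth. Since $n\ge4$ and every block of $\beta^*$ is invertible, $\bar\beta\ne\beta^*$. This proves the first claim.

Now let the $Y_i$ be orthogonal. The matrices $\iota(b)$ then form a commutative algebra of symmetric matrices. Suppose that all factors equal one invertible element $W$ of this algebra, as they do initially. Then $G$ also lies in the algebra, and the layerwise direction is $N_l=\frac1LW^{1-L}G$ for every $l$. So the factors stay equal and stay in the algebra.

This direction equals $J^\top\Lambda$ for $\Lambda=\frac1LW^{2-2L}G$. A solution of $JN=G$ in the range of $J^\top$ is $J^+G$. Hence the two algorithms coincide.

Finally, all $n^2$ blocks of $\beta^*$ have the same norm, and $n(n-3)$ of them are unobserved. Thus $\|\bar\beta-\beta^*\|^2/\|\beta^*\|^2=1-3/n$. ∎
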